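# Sharp Variance Bounds for Row-Wise Control Variates with Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-function estimators let a model learn from black-box rewards, and control variates reduce their variance. Zhao, Zhang and Wang (2026) recently found the optimal row-wise control variate, in which each decision corrects the gradient along its own layer input using the actions sampled so far. We ask what such corrections can guarantee for every reward, and what changes if they may also use the sampling noise of later decisions. We measure variance in units of reward variance times Fisher information. We first observe that the row-wise optimum can exceed this unit by a factor linear in the horizon $d$, in every order of the decisions. We then determine the worst case with hindsight. For factorized predictors it is **exactly 1**, and an explicit sequence of reflections meets the bound. For autoregressive predictors of width $m$ it is $(1+o(1))\ln\min(m,d)$, and for long horizons we locate it within an additive $1+o(1)$. Finally, for generic layer inputs, the optimal estimator depends only on the noise of the first $2m-2$ decisions, whatever the horizon and the reward. This number is also sharp.

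## 1 Introduction

A predictor trained through a black box makes $d$ decisions and receives one reward. REINFORCE (Williams, 1992) multiplies this reward by the sum of the $d$ scores. Most variance-reduction methods then give each decision a zero-mean correction along its own gradient direction. With shared parameters these directions overlap, so the corrections should be chosen jointly.

Zhao et al. (2026) solve the joint problem when the correction of decision $j$ depends only on the first $j$ actions. The variance then has no cross terms, and the optimum is one projection per decision and parameter row. Their formula does not say how large the remaining variance can be. Moreover, the gradient is computed after the episode ends, when the later sampling noise is also known.

We ask how much this hindsight is worth. Our unit is $\tau\operatorname{Var}(f)$, where $f$ is the reward and $\tau$ is the Fisher information accumulated along a trajectory. It bounds the second moment that mean-centered REINFORCE would have if reward and score were independent. Existing per-decision corrections can be far above this unit. We show that jointly chosen hindsight corrections always reach it for factorized predictors. For autoregressive predictors they lose at most a logarithm, and this loss is necessary (Table 1). For generic inputs, they remove all noise from decisions after the first $2m-2$.

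**Table 1.** Worst case of $\operatorname{Var}(\hat g)/(\tau\operatorname{Var}(f))$ with an exact reward model. The first two rows hold already at width $2$ with fair binary actions.

| Correction | Factorized | Autoregressive |
|---|---|---|
| Row-wise optimum of Zhao et al. | $\ge d/4$ | $\ge d/4$ |
| Local marginalization, counterfactual baseline | $\ge(1/8-o(1))d$ | $\ge(1/8-o(1))d$ |
| Hindsight optimum | $1$ | $(1+o(1))\ln\min(m,d)$ |

## 2 Related Works

**Corrections that use the past.** Optimal baselines are classical (Greensmith et al., 2004). Keane and Gao (2022) derive jointly optimal history-dependent baselines, and Li et al. (2026) develop token-level baselines for language models. Zhao et al. (2026) add dependence on the current action and optimize each row separately. Their row model is our starting point, and their optimum is the estimator we improve on.

**Corrections that use other decisions.** Counterfactual baselines (Foerster et al., 2018) and local marginalization (Titsias and Lázaro-Gredilla, 2015) condition on all other actions. The optimality results of Tokui and Sato (2017), Wu et al. (2018) and Kuba et al. (2021) concern separate parameters or orthogonal scores. Conditioning on future noise appears in Mesnard et al. (2021) and Kim et al. (2026). We take that idea from this literature and determine what it can guarantee under arbitrary parameter sharing.

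**Larger families.** Trajectory-wise control variates (Cheng et al., 2020; Pan et al., 2026) use the direction of one decision to cancel noise from other decisions. Unrestricted vector corrections can remove all variance (Huang and Jiang, 2020; Zhao et al., 2026). Section 5 compares our results with both.

## 3 Problem Statement

**Predictor and sampler.** The predictor samples actions $b=(b_1,\dots,b_d)$ from finite sets, with positive probabilities $p_j(v\mid z_j)$, where $z_j=b_{<j}$. The sampler sets $b_j=\Phi_j(z_j,\epsilon_j)$ with independent noises $\epsilon_j$, for example by inverse-CDF or Gumbel-max sampling. Only the map $z\mapsto\Phi_j(z,\epsilon_j)$ matters, so we let $\epsilon_j$ take finitely many values, each with positive probability. If the probabilities do not depend on the prefix, we take $\epsilon_j=b_j$. The operator $E_j$ averages over $\epsilon_j$ with all other noises fixed.

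**Parameter rows.** Variance adds over parameter rows, so we fix one row, of width $m$. Following Zhao et al., its scores have the form
$$s_j=\sigma_j(z_j,b_j)\,h_j(z_j),\qquad h_j\in\mathbb R^m,\qquad \mathbb E[\sigma_j\mid z_j]=0,$$
where $h_j$ is the layer input and $\sigma_j$ is a scalar. For binary actions, the entire parameter vector of any architecture is one such row, with $h_j$ the gradient of the logit. Conversely, any data $(p,\sigma,h)$ arise at $\theta=0$ from the predictor $p_\theta(v\mid z)\propto p_j(v\mid z)\exp(\sigma_j(z,v)\theta^\top h_j(z))$. The predictor is *factorized* if $p_j$, $\sigma_j$ and $h_j$ do not depend on the prefix.

Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{h_j\}$, and let $S=\sum_js_j$. A reward $f(b)$ has gradient $g=\mathbb E[fS]$. We write $\operatorname{Var}(\hat g)=\mathbb E\|\hat g-\mathbb E\hat g\|^2$ and
$$\tau=\max_b\sum_{j=1}^d\mathbb E\big[\|s_j\|^2\mid z_j\big],$$
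and we assume $\tau>0$. For a factorized predictor, $\tau$ is the trace of the row's Fisher matrix.

**Hindsight corrections.** We study the estimators $fS-U$, where $U$ belongs to
$$\mathcal H=\Big\{\sum_{j=1}^d(\phi_j-E_j\phi_j)\,h_j:\ \phi_j\text{ a scalar function of }\epsilon_1,\dots,\epsilon_d\Big\}.$$
They are unbiased because $h_j$ does not depend on $\epsilon_j$. The summands are exactly the corrections along $h_j$ that have mean zero *whatever the law of the other noises*.

The family includes every baseline that ignores $\epsilon_j$. For factorized binary predictors, it consists precisely of the baselines $c_j(b_{-j})$ of Wu et al. The choice $\phi_j=f\sigma_j$ gives local marginalization, $\sum_jE_j[fs_j]$.

Restricting $\phi_j$ to functions of $b_{\le j}$ gives the family of Zhao et al. By their Theorem 4.5, its optimum is
$$\hat g_{\rm row}=g+\sum_j(I-\Pi_j)\xi_j,\qquad \xi_j=\mathbb E[fS\mid b_{\le j}]-\mathbb E[fS\mid b_{<j}],\tag{1}$$
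and the summands are orthogonal. They define $\xi_j$ after subtracting the action-value control variate, which changes it only by a multiple of $h_j$.

## 4 Variance-Optimal Corrections with Hindsight

### 4.1 The Hindsight Optimum

Hindsight corrections of different decisions are not orthogonal, so we work with the space they cannot reach:
$$\mathcal U=\{u(\epsilon)\in\mathbb R^m:\ h_j^\top u\text{ does not depend on }\epsilon_j,\text{ for every }j\}.$$
Let $P$ be the orthogonal projection onto $\mathcal U$ in $L^2$.

**Lemma 4.1.** *The unique minimum-variance estimator in $fS+\mathcal H$ is $\hat g^*=P(fS)$. For all $u\in\mathcal U$,*
$$\mathbb E[u^\top\hat g^*]=\mathbb E[f\,u^\top S]=\mathbb E[(f-\mathbb Ef)\,u^\top S].\tag{2}$$

*Proof.* A function $u$ is orthogonal to $(\phi-E_j\phi)h_j$ for all $\phi$ if and only if $h_j^\top u=E_j[h_j^\top u]$. Hence $\mathcal U=\mathcal H^\perp$. All estimators in the family have mean $g$, so the one of least norm has least variance. The last equality holds because $S\in\mathcal H$. ∎

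### 4.2 Why the Prefix Is Not Enough

> **Example 4.2.** Let $d$ be even, let the $b_j$ be independent Bernoulli$(\delta)$, and let $\sigma_j=(b_j-\delta)/\sqrt{\delta(1-\delta)}$. Take $h_j=(1,0)$ for odd $j$ and $h_j=(0,1)$ for even $j$, so $\tau=d$. The reward $f=\prod_jb_j$ has success probability $\rho=\delta^d$.
>
> Here $fS=fH$ for the constant vector $H=\frac d2\sqrt{(1-\delta)/\delta}\,(1,1)$. Thus $\xi_j$ is $H$ times the $j$-th martingale increment of $f$. Since $\|(I-\Pi_j)H\|^2=\|H\|^2/2$ for all $j$, equation (1) gives, in every order of the decisions,
> $$\operatorname{Var}(\hat g_{\rm row})=\frac d4\cdot\frac{1-\delta}{\delta}\cdot\tau\operatorname{Var}(f).$$
> The ratio is $d/4$ for fair actions, and it is unbounded as $\delta\to0$.
>
> Using hindsight separately for each decision does not solve the problem. At $\delta=1/2$, the counterfactual baseline $E_jf$ gives the same estimator as local marginalization. This estimator equals $H/2$ on success and has mean $\rho H$. Its variance is therefore at least $\rho(\frac12-\rho)^2\|H\|^2=(\frac18-o(1))\,d\,\tau\operatorname{Var}(f)$.
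>
> In contrast, Lemma 4.1 gives $\hat g^*=(H_1\mathbb E[f\mid b_{\rm even}],\,H_2\mathbb E[f\mid b_{\rm odd}])$, whose second moment is only $\rho^{3/2}\|H\|^2$.

### 4.3 Factorized Predictors: An Exact Identity

For a factorized predictor, rescale $h_j$ so that $\mathbb E\sigma_j^2=1$. If a score vanishes, set $h_j=0$. Then $\tau=\sum_j\|h_j\|^2$. Define linear maps on scalar functions $\phi(b)$ by $L_0=0$ and
$$A_j\phi=E_j[\sigma_j\phi]+\sigma_jE_j\phi,\qquad L_j\phi=\big(I-2\Pi_j(I-E_j)\big)L_{j-1}\phi+h_jA_j\phi.\tag{3}$$
Decision $j$ *reflects* the noise it causes in the earlier terms, instead of projecting it away. This is a vector-valued analogue of the construction of anticommuting operators by Jordan and Wigner (1928).

**Theorem 4.3.** *For every factorized predictor and every reward, $\hat g_{\rm ref}=L_d(f-\mathbb Ef)$ lies in $fS+\mathcal H$, and*
$$\operatorname{Var}(\hat g^*)\le\operatorname{Var}(\hat g_{\rm ref})\le\tau\operatorname{Var}(f)-\|g\|^2.$$
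*For binary actions, the second inequality is an equality for every reward. No constant smaller than $1$ can replace the coefficient of $\tau\operatorname{Var}(f)$, even for $\hat g^*$.*

*Proof.* The difference $L_j\phi-L_{j-1}\phi-\phi s_j$ is parallel to $h_j$ and is annihilated by $E_j$. Hence $L_d\phi-\phi S\in\mathcal H$. Since $S\in\mathcal H$, the first claim follows.

For $v\in\mathbb R^m$, write $L_j^v\phi=v^\top L_j\phi$. This operator is a polynomial in the $E_i$ and $A_i$ with $i\le j$, so it commutes with those for $i>j$. We show by induction that it is self-adjoint, and we track its square.

If $v\perp h_j$, then $L_j^v=L_{j-1}^v$. For $v=h_j/\|h_j\|$, put $W=L_{j-1}^v$ and $J=2E_j-I$. Then
$$L_j^v=JW+\|h_j\|A_j.$$
The operators $J$, $W$ and $A_j$ are self-adjoint, and $W$ commutes with the other two. So $L_j^v$ is self-adjoint, and by linearity this holds for all $v$. Moreover, $J^2=I$ and
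$$JA_j\phi=E_j[\sigma_j\phi]-\sigma_jE_j\phi=-A_jJ\phi.$$
The cross terms therefore cancel, giving $(L_j^v)^2=W^2+\|h_j\|^2A_j^2$. Summing over an orthonormal basis containing $v$, and then over $j$, yields
$$\mathbb E\|L_d\phi\|^2=\sum_j\|h_j\|^2\,\mathbb E(A_j\phi)^2=\sum_j\|h_j\|^2\,\mathbb E\big[(E_j\phi)^2+(E_j[\sigma_j\phi])^2\big].$$
The functions $1$ and $\sigma_j$ are orthonormal, so each expectation on the right is at most $\mathbb E\phi^2$. For binary actions they form a basis, and equality holds. Now take $\phi=f-\mathbb Ef$.

For sharpness, take two fair signs with $s_j=b_jh_j$, orthonormal $h_1,h_2$, and $f=b_1b_2$. Then $g=0$ and $fS=b_2h_1+b_1h_2\in\mathcal U$, so $\operatorname{Var}(\hat g^*)=2=\tau\operatorname{Var}(f)$. ∎

For independent Bernoulli variables, ordinary baselines $c_j(b_{-j})$ can thus make the second moment factor exactly as if reward and score were independent. This holds for every pattern of parameter sharing.

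### 4.4 Autoregressive Predictors: A Sharp Logarithm

When $h_j$ depends on earlier actions, the operators above no longer commute, and the constant $1$ is false. Let $\kappa(m,d)$ be the supremum of $\operatorname{Var}(\hat g^*)/(\tau\operatorname{Var}(f))$ over all predictors of width at most $m$ with at most $d$ decisions, all samplers, and all nonconstant rewards. Define $K_M\ge1$ by
$$K_M-1-\ln K_M=\ln M.$$

**Theorem 4.4.** *Let $M=\min(m,d)$. For every predictor, sampler and reward,*
$$\operatorname{Var}(\hat g^*)\le K_M\,\tau\operatorname{Var}(f)-\|g\|^2.\tag{4}$$
*Conversely, $\kappa(m,d)\ge\ln M-2\ln\ln M-O(1)$ as $M\to\infty$, so $\kappa(m,d)=(1+o(1))\ln M$. As $m\to\infty$,*
$$\ln m+\ln\ln m-o(1)\ \le\ \sup_d\kappa(m,d)\ \le\ \ln m+\ln\ln m+1+o(1).$$

For example, $K_8<4.7$ and $K_{4096}<12$. The lower bounds are proved in Appendix A.2. The upper bound follows from an inequality that holds on every trajectory.

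**Lemma 4.5.** *For each $K>K_M$, there are scalars $\lambda_j(z_j,b_j)$ with $\mathbb E[\lambda_j\mid z_j]=0$ such that, for all $b$,*
$$SS^\top\preceq K\tau I+\sum_j\lambda_j\Pi_j.$$

Appendix A.1 constructs the $\lambda_j$ one decision at a time. The ordinary martingale expansion of $SS^\top$ has mixed terms $s_is_j^\top$. The lemma replaces them by multiples of the $\Pi_j$, which average to zero against every element of $\mathcal U$.

*Proof of (4).* Let $u=\hat g^*\in\mathcal U$. The quantity $u^\top\Pi_ju$ does not depend on $\epsilon_j$, and $E_j\lambda_j=0$. Hence $\mathbb E[\lambda_ju^\top\Pi_ju]=0$, and Lemma 4.5 gives $\mathbb E(u^\top S)^2\le K\tau\,\mathbb E\|u\|^2$. By (2) and Cauchy–Schwarz,
$$(\mathbb E\|u\|^2)^2\le\operatorname{Var}(f)\,K\tau\,\mathbb E\|u\|^2.$$
Cancel one factor, let $K\downarrow K_M$, and subtract $\|g\|^2$. ∎

### 4.5 Generic Inputs: The Width Replaces the Horizon

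We next fix the sampler and vary the *input table* $(h_j(z))_{j,z}$. Call a sampler *separating* if each $\epsilon_j$ has two values $\omega_j^0,\omega_j^1$ such that $\Phi_j(z,\omega_j^0)\ne\Phi_j(z,\omega_j^1)$ for all $z$. Inverse-CDF and Gumbel-max samplers with at least two actions are separating, since extreme noise values force the action.

**Theorem 4.6.** *Fix a separating sampler and $d\ge2m-2$. For Lebesgue-almost every input table, and for every reward, $\hat g^*$ is a function of $\epsilon_1,\dots,\epsilon_{2m-2}$ alone. In particular,*
$$\operatorname{Var}(\hat g^*)\le\sum_{j\le2m-2}\mathbb E\|(I-\Pi_j)\xi_j\|^2.\tag{5}$$
*The number $2m-2$ is sharp. For fair signs with $s_j=b_jh_j$, $m\ge2$ and $d\ge3m-2$, almost every table admits a reward for which $\hat g^*$ depends on $\epsilon_{2m-2}$.*

The proof is in Appendix A.3. Comparing (5) with (1), hindsight removes every term of the row-wise variance after the first $2m-2$. The gain is especially large for sparse rewards.

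**Corollary 4.7.** *Consider fair signs with $s_j=b_jh_j$ and $d\ge2m-2$. For almost every table, every $\{0,1\}$-valued reward with success probability $\rho>0$ satisfies*
$$\mathbb E\|\hat g^*\|^2\le2^{2m-1}\tau\rho^2\ln(e/\rho).$$

## 5 Discussion of the Results

**How does hindsight compare with larger families?** Our optimality statements concern $fS+\mathcal H$. An unrestricted correction built from an exact reward model simply returns $g$.

The exact trajectory-wise estimator $\sum_j\mathbb E[fs_j\mid z_j]$ also lies outside the family in general, because the unbiasedness of its $j$-th term relies on the laws of later actions. Cauchy–Schwarz bounds its second moment by $\tau\operatorname{Var}(f)$. Theorems 4.3 and 4.4 therefore identify the cost, in this guarantee, of centering each correction by its own decision alone: nothing for factorized predictors and a logarithm otherwise.

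The hindsight optimum can also be much better. Take fair signs, unit inputs and a single successful sequence, so $\rho=2^{-d}$. The dependence on $b_{d-1}$ alone gives the trajectory-wise estimator variance at least $\rho/4$. For generic input directions and fixed width, Corollary 4.7 gives $O(d^2\rho^2)$.

**What if the reward model is fitted?** Given any fixed model $\hat f$, use
$$(f-\hat f)S+P(\hat fS),$$
or replace $P(\hat fS)$ by $L_d(\hat f-\mathbb E\hat f)$ in the factorized case. Both estimators lie in $fS+\mathcal H$, so they are unbiased, and both need one oracle call. By the triangle inequality, their root second moment is at most $(K\tau\operatorname{Var}\hat f)^{1/2}+(\mathbb E\|(f-\hat f)S\|^2)^{1/2}$, with $K=K_M$ and $K=1$ respectively.

**How can the corrections be computed?** The update $G\mapsto G-\Pi_j(G-E_jG)$ is the orthogonal projection onto the $j$-th constraint defining $\mathcal U$. Cycling through these updates from $\hat g_{\rm row}$ preserves unbiasedness and never increases the variance. The iterates converge to $\hat g^*$, since cyclic orthogonal projections converge to the projection onto the intersection (Halperin, 1962).

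As with the exact expectations used by Zhao et al., this computation takes exponential time in general. We give neither an efficient algorithm for general models nor experiments. Theorem 4.6 does not bound the size of the individual corrections, and a particular architecture need not produce a generic table.

## 6 Conclusion

Row-wise corrections that use only the past can lose a factor linear in the horizon. With hindsight, the worst-case factor is exactly $1$ for factorized predictors and asymptotically $\ln\min(m,d)$ for autoregressive ones. Two questions remain open. One is the exact value of $\sup_d\kappa(m,d)$. The other is its growth when action probabilities are bounded away from zero, since our lower bound uses nearly deterministic decisions.

## A Appendix

### A.1 Proof for Lemma 4.5

We use a potential function, following the method of Burkholder (1984). It combines a rank-one barrier, as in Batson et al. (2012), with a trace exponential, as in Ahlswede and Winter (2002). The only external result needed is the inequality of Golden (1965) and Thompson (1965): $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric $A,B$.

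**Reduction to $m=M$.** Suppose $d<m$. Along each trajectory, apply Gram–Schmidt to $h_1,h_2,\dots$. The resulting coordinates $\tilde h_j\in\mathbb R^d$ depend only on $z_j$. There is an isometry $O(b):\mathbb R^d\to\mathbb R^m$ with $O\tilde h_j=h_j$. Conjugating the inequality for the $\tilde h_j$ by $O$, and using $OO^\top\preceq I$, gives the inequality for the $h_j$. So we may assume $m=M$.

**The potential.** For symmetric $C$, let $R(C)=1-\operatorname{tr}e^{-C}$. If $R(C)>0$, each eigenvalue $c$ of $C$ satisfies $0<R(C)\le1-e^{-c}<c$. Hence $C\succ R(C)I$. For such $C$, define
$$\Psi(C,x,r)=x^\top C^{-1}x+\frac r{R(C)}.$$

*Claim.* Let $R(C)>0$, let $h$ be a unit vector, and let $\sigma$ have mean $0$ and variance $q<r$. There is a function $\ell(\sigma)$ of mean $0$ such that $C'=C+\ell hh^\top$ satisfies, for every value of $\sigma$,
$$R(C')>0,\qquad\Psi(C',x+\sigma h,r-q)\le\Psi(C,x,r).$$

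To prove the claim, put
$$R=R(C),\quad r'=r-q,\quad a=C^{-1}x,\quad y=R\,h^\top a,\quad\gamma=h^\top e^{-C}h\in(0,1-R],$$
and choose
$$w=\frac{(y+\sigma)^2+r'\gamma}{y^2+q+r'\gamma},\qquad\ell=R(w-1).$$
Then $w>0$ and $\mathbb Ew=1$, so $\ell>-1$ and $\mathbb E\ell=0$.

*The first term of $\Psi$.* Let $D=C-Rhh^\top\succ0$. Then $C'=D+Rw\,hh^\top$, and $x'=x+\sigma h$ equals $Da+(y+\sigma)h$. For any vector $v$,
$$2v^\top x'-v^\top C'v=\big(2v^\top Da-v^\top Dv\big)+\big(2(y+\sigma)h^\top v-Rw(h^\top v)^2\big)\le a^\top Da+\frac{(y+\sigma)^2}{Rw}.$$
Maximizing over $v$ gives
$$x'^\top C'^{-1}x'\le x^\top C^{-1}x-\frac{y^2}R+\frac{(y+\sigma)^2}{Rw}.\tag{6}$$

*The second term of $\Psi$.* Golden–Thompson gives $R(C')\ge R+\gamma(1-e^{-\ell})$. Let $\beta=(1-\gamma)/R\ge1$, so that $1+\beta\ell=(1-\gamma)w+\gamma>0$. Then
$$1-e^{-\ell}\ge\frac\ell{1+\ell}=\frac\ell{1+\beta\ell}+\frac{(\beta-1)\ell^2}{(1+\ell)(1+\beta\ell)}\ge\frac\ell{1+\beta\ell}.$$
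Consequently,
$$R(C')\ge R+\frac{\gamma\ell}{1+\beta\ell}=\frac{R}{1-\gamma+\gamma/w}>0.\tag{7}$$

Combining (6), (7) and the definition of $w$,
$$\Psi(C',x',r')\le x^\top C^{-1}x+\frac1R\Big[-y^2+r'(1-\gamma)+\frac{(y+\sigma)^2+r'\gamma}w\Big]=x^\top C^{-1}x+\frac{r'+q}R.$$
The right side is $\Psi(C,x,r)$, which proves the claim.

**Iteration.** Choose $t>\ln M$ and $r_0>\tau$ with
$$\frac{t\,r_0}{1-Me^{-t}}\le K\tau.$$
For $M\ge2$ this is possible because $t=K_M-1$ gives $t/(1-Me^{-t})=K_M$. For $M=1$, take $t$ small.

Start from $(C,x,r)=(tI,0,r_0)$. At decision $j$, do nothing if $h_j=0$. Otherwise apply the claim conditionally on $z_j$, with $h=h_j/\|h_j\|$ and $\sigma h=s_j$. The condition $q<r$ holds because $r_0>\tau$.

At the end, $S^\top C_d^{-1}S\le\Psi_0$, where $\Psi_0=r_0/(1-Me^{-t})$. Equivalently,
$$SS^\top\preceq\Psi_0C_d=\Psi_0tI+\sum_j\Psi_0\ell_j\Pi_j.$$
Take $\lambda_j=\Psi_0\ell_j$. ∎

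### A.2 Proof for the Lower Bounds in Theorem 4.4

A *witness of value $k>0$* consists of a predictor and a function $u\in\mathcal U$ with the following properties. The actions $b_j=\epsilon_j$ are independent and binary, although the inputs may depend on the prefix. With $F=u^\top S$,
$$\tau\le1,\qquad\mathbb Eu=0,\qquad\mathbb E\|u\|^2\le1,\qquad\mathbb EF^2=k.$$
Note that $\mathbb EF=0$, since $S\in\mathcal H$. For the reward $f=F$, equation (2) gives $\mathbb E[u^\top(\hat g^*-g)]=k$. Hence $\operatorname{Var}(\hat g^*)\ge k^2$, and the ratio defining $\kappa$ is at least $k$.

Two fair signs with $s_j=b_jh_j$, $h_1=0$, $h_2=1$ and $u=b_1$ form a witness of value $1$ and width $1$.

**Lemma A.1.** *Suppose a witness has value $k$. Let $N>k$ be an integer, and let*
$$k<K<\frac k{1-(1-k/N)^N}.$$
*Then there is a witness of value $K$ with one more dimension and $N$ more decisions.*

*Proof.* Put $y_t=K(1-k/K)^{1-t/N}$ for $0\le t\le N$, so that $y_0=K-k$ and $y_N=K$. Set $y_\infty=K$.

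Prepend $N$ independent Bernoulli$(\delta)$ decisions with $\sigma_t=(b_t-\delta)/\sqrt{\delta(1-\delta)}$. Let $T$ be the position of the first $1$ among them, or $\infty$ if there is none. With a new unit coordinate vector $\mathbf e_0$, give decision $t$ the input
$$\mathbf 1\{T\ge t\}\sqrt{(y_t-y_{t-1})/k}\ \mathbf e_0,$$
which depends only on its prefix. Then run the old predictor, with all inputs multiplied by $c=\sqrt{(K-y_T)/k}$.

Each trajectory accumulates Fisher information at most $(y_T-y_0)/k+c^2=1$. The new total score is $S'=X\mathbf e_0+cS$, where $X$ is a function of $T$. Define
$$u'=F\mathbf e_0+\alpha u,\qquad\alpha=kcX/y_T.$$
The constraints defining $\mathcal U$ hold for the new decisions because $F$ does not depend on them. They hold for the old decisions because $c\alpha$ does not depend on those. Also $\mathbb Eu'=0$, by independence.

We have $u'^\top S'=F(X+c\alpha)=FKX/y_T$ and $\mathbb E\|u'\|^2\le k+\mathbb E\alpha^2$. Using $K-kc^2=y_T$,
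$$\mathbb E(u'^\top S')^2-K\,\mathbb E\|u'\|^2\ \ge\ kK\big(\mathbb E[X^2/y_T]-1\big).\tag{8}$$
As $\delta\to0$, we have $\mathbb E[X^2\mathbf 1\{T=t\}]\to(y_t-y_{t-1})/k$ for $1\le t\le N$, while the contribution of $T=\infty$ tends to $0$. Thus
$$\mathbb E[X^2/y_T]\to\frac Nk\Big(1-(1-k/K)^{1/N}\Big)>1,$$
where the inequality is the assumed upper bound on $K$. So (8) is positive for small $\delta$. Rescaling $u'$ gives the required witness. ∎

**Long horizons.** Define $k_1=1$ and $k_{m+1}=k_m/(1-e^{-k_m})$. Taking $N$ large in Lemma A.1 and using continuity gives witnesses of width $m$ with values arbitrarily close to $k_m$. Hence $\sup_d\kappa(m,d)\ge k_m$. In particular, $k_2=e/(e-1)>1$.

Let $Y_m=e^{k_m}$. Since $k_{m+1}-k_m\ge k_m/Y_m$, we have $Y_{m+1}\ge Y_m+\ln Y_m$. Starting from $Y_1=e$, this gives first $Y_m\ge m+1$ and then $Y_m\ge\ln(m!)$. Therefore
$$k_m\ge\ln\ln(m!)=\ln m+\ln\ln m-o(1).$$
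The matching upper bound is (4), because $K_m=\ln m+\ln\ln m+1+o(1)$.

**Bounded horizons.** Let $M$ be large and $N=\lceil\ln^2M\rceil$. For $1\le k\le\ln M$,
$$(1-k/N)^N\ge e^{-k-k^2/N}\ge e^{-k-1}.$$
Lemma A.1 therefore allows $K=k+e^{-k-1}$, which increases $e^k$ by at least $1/e$. Apply it $\lfloor M/N\rfloor-1$ times, stopping early if the value exceeds $\ln M$. The resulting witness has width and horizon at most $M$. Its value is at least $\ln(M/(eN))=\ln M-2\ln\ln M-O(1)$. ∎

### A.3 Proof for Theorem 4.6

We establish generic rank by specializing the inputs to coordinate vectors, a standard device in rigidity theory (Whiteley, 1988).

**Lemma A.2.** *Let $n\ge1$ and $\ell\ge2n-2$. There is a coloring $c$ of the binary strings of length at most $\ell$ by $\{1,\dots,n\}$ for which the following system has only the zero solution $w:\{0,1\}^\ell\to\mathbb R^n$:*
$$w_{c(x)}(x)=0,\qquad w_{c(x_{<i})}(x)=w_{c(x_{<i})}(x^{\oplus i})\qquad(x\in\{0,1\}^\ell,\ 1\le i\le\ell).$$
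*Here $x^{\oplus i}$ is $x$ with bit $i$ flipped.*

*Proof.* The case $n=1$ is immediate. We pass from $(n,\ell)$ to $(n+1,\ell+2)$, keeping the existing colors. For $x\in\{0,1\}^\ell$, color $(x,a)$ by $n+1$. Color $(x,a,a')$ by $c(x)$ if $a=a'$, and by $n+1$ otherwise.

The component $w_{c(x)}(x,a,a')$ vanishes when $a=a'$ and does not depend on $a$, so it always vanishes. The component $w_{n+1}$ vanishes when $a\ne a'$ and does not depend on $a'$, so it also vanishes. For each fixed $(a,a')$, the first $n$ components now solve the old system and are zero. ∎

**Reduction.** It suffices to prove the following for almost every table and every $k$ with $2m-2\le k<d$. If $w(\epsilon_{\le k})\in\mathbb R^m$ satisfies
$$h_{k+1}^\top w=0,\qquad h_j^\top w\text{ does not depend on }\epsilon_j\quad(j\le k),\tag{9}$$
then $w=0$. Indeed, suppose that $\epsilon_{k+1}$ is the last noise on which some $u\in\mathcal U$ depends. The difference of $u$ at two suitable values of $\epsilon_{k+1}$ is then a nonzero solution of (9).

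**Induction over cubes.** For a point $\epsilon_{\le k}$, let $J=\{j:\epsilon_j\notin\{\omega_j^0,\omega_j^1\}\}$. We show that $w$ vanishes by induction on $t=|J|$, starting at $t=0$. Fix $J$ and $\epsilon_J$, and let each other coordinate range over its two special values. This defines a cube of dimension $\ell=k-t$.

For $j\in J$, replacing $\epsilon_j$ by $\omega_j^0$ leads to a point where $w=0$ by induction. Hence, on the cube,
$$h_j^\top w=0\quad(j\in J\cup\{k+1\}),\qquad h_j^\top w\text{ is invariant under flipping }\epsilon_j\quad(j\le k,\ j\notin J).\tag{10}$$
The coefficients of this linear system are linear in the table. If one table gives full column rank, then some maximal minor is a nonzero polynomial, and almost every table gives full column rank. There are finitely many such systems, so it remains to exhibit one table for each.

Give the decisions in $J$ constant coordinate inputs. If $t\ge m$, use all $m$ coordinate vectors, which forces $w=0$. Otherwise use the last $t$. This leaves $n=m-t$ components, and $\ell\ge2n-2$.

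Two points of the cube that first differ in coordinate $i$ produce different actions $b_i$, because the sampler is separating. Thus the prefix $z_j$ determines all cube coordinates before $j$. We may therefore prescribe each remaining $h_j$, including $h_{k+1}$, as an arbitrary function of those coordinates. Choosing coordinate vectors according to Lemma A.2 makes zero the only solution of (10). This proves the first assertion.

**The variance bound.** Since $\hat g_{\rm row}\in fS+\mathcal H$ and constants lie in $\mathcal U$, we have $\hat g^*-g=P(\hat g_{\rm row}-g)$. The terms of (1) with $j>2m-2$ are orthogonal to all functions of $\epsilon_{\le2m-2}$, so $P$ annihilates them. As $P$ is a contraction, (5) follows.

**Sharpness.** For fair signs and $k=2m-3$, system (9) has $m2^k$ unknowns and only $2^k+k2^{k-1}=(m-\frac12)2^k$ equations. Let $w$ be a nonzero solution. Then $u=b_{k+1}w$ lies in $\mathcal U$. Take $f=u^\top S$, so that
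$$\operatorname{Var}(f\mid b_{\le k+1})=\sum_{j>k+1}\mathbb E[(u^\top h_j)^2\mid b_{\le k+1}].$$
The sum has at least $m$ terms. For almost every table, the corresponding inputs span $\mathbb R^m$ on each trajectory, so $f\ne0$. By (2), $\mathbb E[u^\top\hat g^*]=\mathbb Ef^2>0$. Since $E_{k+1}u=0$, the estimator $\hat g^*$ must depend on $b_{k+1}=b_{2m-2}$. ∎

### A.4 Proof for Corollary 4.7

We use the standard argument for the level-1 inequality (see O'Donnell, 2014). Let $v$ be a unit vector and $t>0$. Since $\cosh x\le e^{x^2/2}$, the process $\exp\big(\sum_{i\le j}(t\,v^\top s_i-t^2\|h_i\|^2/2)\big)$ is a supermartingale. Hence $\mathbb Ee^{tv^\top S}\le e^{t^2\tau/2}$.

For an event $A$ of positive probability, Jensen's inequality gives
$$t\,v^\top\mathbb E[S\mid A]\le\frac{t^2\tau}2+\ln\frac1{\Pr(A)}.$$
Optimizing over $t$ and $v$ yields $\|\mathbb E[S\mid A]\|^2\le2\tau\ln(1/\Pr(A))$.

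Let $k=2m-2$ and $\rho_z=\Pr(f=1,\ b_{\le k}=z)$. By Theorem 4.6, $\hat g^*=P(\mathbb E[fS\mid b_{\le k}])$. Therefore
$$\mathbb E\|\hat g^*\|^2\le2^k\sum_z\big\|\mathbb E[fS\,\mathbf 1\{b_{\le k}=z\}]\big\|^2\le2^{k+1}\tau\sum_z\rho_z^2\ln(1/\rho_z)\le2^{k+1}\tau\rho^2\ln(e/\rho).$$
The last step uses $\sum_z\rho_z=\rho$ and the fact that $x\ln(e/x)$ increases on $[0,1]$. ∎
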